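\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{mydef}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\g}{\mathsf g}
\newcommand{\rf}{\mathsf r}
\newcommand{\mmd}{\mathsf{MMD}}
\newcommand{\dissip}{\mathsf D}
\newcommand{\ep}{\varepsilon}
\newcommand{\vr}{\varrho}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Tc}{\mathcal T}
\newcommand{\Nc}{\mathcal N}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Oc}{\mathcal O}
\newcommand{\step}[1]{\medskip\noindent\underline{#1}}
\let\div\relax
\DeclareMathOperator{\div}{div}

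\title{Nonuniqueness for Wasserstein gradient flows of Coulomb discrepancies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Wasserstein gradient flow of the Coulomb Maximum Mean Discrepancy (MMD) is well posed when the source and the target have bounded densities. We prove that uniqueness fails in every dimension $d\ge2$ if the target is only required to lie in every $L^p$ with $p<\infty$.

On $\R^d$, and on $\T^d$ for $d\ge3$, we construct a continuous source and a target which is smooth except at one point, where it grows no faster than $\log^{1+\ep}(1/|x|)$. These data have a continuum of global solutions. All of them obey the same logarithmic bound and dissipate energy at the exact gradient-flow rate.

Each solution is also the limit of the unique flows from the same source toward smooth approximations of the target. Hence no stable selection rule exists. The proof builds an infinite chain of electrostatic switches, which carries one bit from arbitrarily small scales to a fixed scale in finite time.
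\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem setting and gradient-flow structure}

Let $\Omega$ be $\R^d$ or the torus $\T^d$, with fundamental cube $(-\frac12,\frac12)^d$, and let $\g$ be the Green function of $-\Delta$ on $\Omega$. Given two probability densities, the source $\rho_0$ and the target $\mu$, this paper concerns uniqueness for
\begin{equation}\label{eq:PDE}
\partial_t\rho+\div(\rho v)=0,\qquad v=-\nabla\g\ast(\rho-\mu),\qquad \rho|_{t=0}=\rho_0 .
\end{equation}
The equation describes mobile positive charges which repel each other and are drawn to a frozen negative charge $\mu$. It is the steepest descent in the Wasserstein metric $W_2$ \cite{AGS08} of the squared Coulomb MMD. The energy and its dissipation are
\begin{equation}
\mmd^2(\rho,\mu):=\frac12\int_\Omega|v|^2\,dx,\qquad \dissip(\rho\mid\mu):=\int_\Omega|v|^2\,d\rho .
\end{equation}
Flows of this kind are idealized training dynamics for generative models \cite{AKSG19}. There, $\mu$ is the law of the data, and its regularity is not at our disposal.

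There are reasons to expect that \eqref{eq:PDE} tolerates rough targets. The interaction is repulsive, and the energy is strictly convex along linear interpolations. Since $\div v=\rho-\mu$, along a characteristic one has
\begin{equation}\label{eq:logistic}
\dot\rho=\rho(\mu-\rho),
\end{equation}
so the density decreases wherever it exceeds the target. On the real line, the gradient flow is indeed unique for every source and target of finite second moment \cite{DSBHS}. We show that in higher dimensions a single logarithmic singularity of the target can destroy uniqueness.

\subsection{Literature review}

Without a target, \eqref{eq:PDE} is a classical mean-field model for vortices in superconductors. Existence, and uniqueness of bounded solutions, are treated in \cite{LZ00,AS08,BLL12,SV14}. With a target, Boufad\`ene and Vialard \cite{BV25} proved well-posedness for H\"older densities. Chizat, Colombo, Colombo, and Fern\'andez-Real \cite{CCCFR26}, and independently Chodron de Courcel and Rosenzweig \cite{CR26}, extended it to bounded densities by adapting Yudovich's theory of the planar Euler equation \cite{Yud63}. For kernels less singular than the Coulomb one, finite integrability of the data suffices for uniqueness \cite{CCCFR26,RSW26}.

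Our starting point is a problem posed in \cite[Section~7]{CR26}: to find, in dimensions $d\ge2$, a class of unbounded targets for which solutions exist, are stable, and are canonically selected. The authors of \cite{CCCFR26} expect that well-posedness does not extend beyond bounded densities. We know of no earlier example of two different gradient flows with the same data, for any target. The nonuniqueness found in \cite{CDEFS} for a one-dimensional two-species Newtonian system is of another nature. It involves atoms, and the gradient-flow formulation removes it.

The closest results concern fluids. Vishik \cite{Vis18} proved nonuniqueness for the planar Euler equation with $L^p$ vorticity, using an unstable vortex and a time-dependent force. Bru\`e, Colombo, and Kumar \cite{BCK24} used convex integration to treat the unforced equation for $p$ close to $1$. In \eqref{eq:PDE} the target does act as an external force, but it is static and nonnegative, and our solutions must satisfy the energy identity. Our construction uses neither of these methods.

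Three ideas come from elsewhere. Assembling a self-similar cascade from logic gates is due to Tao \cite{Tao16}, who used it to prove blowup for an averaged Navier--Stokes equation. Nonuniqueness through a cascade arriving from infinite frequency appears in the work of Coiculescu and Palasek \cite{CP25}. The use of discrete rotational symmetry to cancel the influence of large scales on small ones follows Elgindi and Jeong \cite{EJ20}.

\subsection{Our contributions}

We obtain two results.
\begin{enumerate}
\item \textbf{Nonuniqueness.} The gradient flow can branch instantaneously from a continuous source when the target lies in $\bigcap_{p<\infty}L^p$.
\item \textbf{Failure of selection.} Every branch is produced by some smoothing of the target, with the source left unchanged.
\end{enumerate}
All solutions below have bounded continuous velocity, so the equation has its ordinary meaning.

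\begin{mydef}
Let $\rho_0,\mu$ be probability densities in $L^p(\Omega)$ for some $p>d$. A \emph{global weak solution} is a narrowly continuous curve of probability densities $(\rho_t)_{t\ge0}$ which starts at $\rho_0$, is bounded in $L^p$ on bounded time intervals, and solves \eqref{eq:PDE} in distributions.
\end{mydef}

\begin{thm}[Nonuniqueness]\label{thm:main}
Let $\Omega=\R^d$ with $d\ge2$, or $\Omega=\T^d$ with $d\ge3$, and let $0<\ep\le1$. There are probability densities $\rho_0$ and $\mu$, supported in $B_{1/3}$ and smooth away from the origin, such that
\begin{equation}
\rho_0\in C(\Omega),\qquad \mu(x)\le C\log^{1+\ep}\bigl(2+|x|^{-1}\bigr),
\end{equation}
and such that \eqref{eq:PDE} has a family $(\rho^\sigma)_{\sigma\in[-1,1]}$ of pairwise distinct global weak solutions. Each of them satisfies, for all $t\ge0$,
\begin{gather}
\rho^\sigma_t(x)\le C\log^{1+\ep}\bigl(2+|x|^{-1}\bigr)\quad\text{for a.e. }x,\label{eq:main-bound}\\
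\mmd^2(\rho^\sigma_t,\mu)+\int_0^t\dissip(\rho^\sigma_s\mid\mu)\,ds=\mmd^2(\rho_0,\mu).\label{eq:energy}
\end{gather}
Moreover, $\rho^1_t\ne\rho^{-1}_t$ for every sufficiently small $t>0$.
\end{thm}

A natural way to define the flow for an unbounded target is to smooth the target and pass to the limit. This procedure does not discard any of these solutions.

\begin{thm}[Failure of selection]\label{thm:selection}
The family in Theorem~\ref{thm:main} can be chosen with the following property. For every $\sigma\in[-1,1]$, there are smooth probability densities $\mu_j$, supported in $B_{1/3}$, such that $\mu_j\to\mu$ in $L^p$ for every $p<\infty$, and the unique bounded solutions with source $\rho_0$ and target $\mu_j$ converge to $\rho^\sigma$ in $W_2$, locally uniformly in time.
\end{thm}

Thus the solution map for bounded data has no continuous extension to targets in $L^p$, for any finite $p$, even with the source held fixed. In particular, the class sought in \cite{CR26} cannot contain $\bigcap_{p<\infty}L^p$.

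\begin{remark}[Curves of maximal slope]
The solutions are also gradient flows in the metric sense of \cite{AGS08}. Write $\mathcal F=\mmd^2(\cdot,\mu)$. Since $v\in C^{1/2}$, linear convexity and Taylor expansion along an optimal plan give
\[
\mathcal F(\rho)-\mathcal F(\nu)\le\int\g\ast(\rho-\mu)\,d(\rho-\nu)\le\dissip(\rho\mid\mu)^{1/2}W_2(\rho,\nu)+CW_2(\rho,\nu)^{3/2}.
\]
Hence the slope $|\partial\mathcal F|$ is at most $\dissip^{1/2}$, as is the metric speed $|\rho'|$. Then \eqref{eq:energy} gives $\frac d{dt}\mathcal F\le-\frac12|\rho'|^2-\frac12|\partial\mathcal F|^2$.
\end{remark}

\begin{remark}[The effect is nonlinear]
The branching is not caused by mass passing through the singular point. On an initial time interval, $\rho^{\pm1}$ consists of countably many packets, each confined to a compact region where $\mu$ is smooth. The packets communicate only through their fields.
\end{remark}

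Let us describe the mechanism. At each scale $2^{-n}$, the potential of the target contains a track: a stem which leads to a saddle, and two branches which lead from the saddle to two wells. A packet of source mass waits at the far end of the stem, near a degenerate equilibrium, and is then released slowly as a thin beam. A small transverse field decides which branch the beam takes. This is the principle of a beam-deflection tube. The slow release is essential, because it makes the field of the beam much weaker than that of the charge which eventually collects in a well.

We place the wells of the track at scale $2^{-n-1}$ on either side of the stem at scale $2^{-n}$. The smaller packet then steers the whole of the larger one, which is about $2^d$ times heavier. With a target of height $n^{1+\ep}$, the $n$th switch operates in time $O(n^{-1-\ep/2})$. These times are summable, so the chain has no first switch, and its state is not determined by the data.

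\subsection{Organization of the paper}

Section~\ref{sec:sym} gives a priori bounds for symmetric solutions. Section~\ref{sec:target} constructs the potential of the target, and Section~\ref{sec:switch} analyzes one switch. Section~\ref{sec:cascade} couples the switches and proves both theorems. Section~\ref{sec:open} lists open problems.

We use two facts from \cite[Theorem~1.2 and Section~2.1]{CR26}; see also \cite{BV25,CCCFR26}. If $\rho_0$ and $\mu$ are bounded probability densities, then \eqref{eq:PDE} has exactly one solution in $L^\infty_{\mathrm{loc}}([0,\infty);L^\infty)$. If they are smooth and compactly supported, then this solution is smooth.

Throughout, $\ep\in(0,1]$ is fixed and $\Kc(x):=x/(|\mathbb S^{d-1}|\,|x|^d)$, so that $v=\Kc\ast(\rho-\mu)$ on $\R^d$. A constant $C_d$ depends only on $d$. Constants $c,C$ may also depend on $\ep$ and on the objects fixed in Section~\ref{sec:target}, but never on the indices $n,n_0,N,K$ used below.

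\section{Symmetric solutions}\label{sec:sym}

In this section, we show that a logarithmic bound on symmetric data is propagated for all time. This provides the compactness needed later.

Let $G\subset O(d)$ be the symmetry group of an equilateral triangle if $d=2$, and of the cube $(-\frac12,\frac12)^d$ if $d\ge3$. Let $\Gamma:=G\cap SO(d)$. The group $\Gamma$ fixes no nonzero vector, and every symmetric matrix commuting with $\Gamma$ is scalar. Consequently,
\begin{equation}\label{eq:flat}
\text{a $\Gamma$-invariant function $H$ which is harmonic near $0$ has }\nabla H(0)=0,\ \nabla^2H(0)=0 .
\end{equation}
Let $f\in L^1(\R^d)$ be $\Gamma$-invariant. Applying \eqref{eq:flat} and Taylor's formula to the field of $f\mathbf 1_{\{|x'|\ge2|x|\}}$ gives
\begin{equation}\label{eq:far}
\biggl|\int_{|x'|\ge2|x|}\Kc(x-x')f(x')\,dx'\biggr|\le C_d|x|^2\int_{|x'|\ge2|x|}\frac{|f(x')|}{|x'|^{d+1}}\,dx' .
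\end{equation}
For a large dimensional constant $b\ge1$, set
\[
\Theta(x):=\Bigl(b+\log^+\frac1{4|x|}\Bigr)^{1+\ep}.
\]
This function is comparable to the right-hand side of \eqref{eq:main-bound}.

\begin{prop}[Logarithmic bound]\label{prop:apriori}
Let $\rho_0,\mu$ be smooth, compactly supported, $\Gamma$-invariant probability densities bounded by $A\Theta$, where $A\ge1$. Then the solution is $\Gamma$-invariant and $\rho_t\le2A\Theta$ for all $t\ge0$.
\end{prop}

\begin{proof}
Invariance follows from uniqueness. Suppose that $\rho_t\le3A\Theta$. Let $f=\rho_t-\mu$, restricted to the fundamental cube if $\Omega=\T^d$, and let $|x|\le\frac14$. Since $\Theta$ is radially nonincreasing, \eqref{eq:far} bounds the contribution of $\{|x'|\ge2|x|\}$ to $\Kc\ast f(x)$ by $C_dA|x|\Theta(x)$. The remaining contribution obeys the same bound, because $\Theta(x')\le\Theta(x)(1+\log^+(|x|/|x'|))^2$. On the torus, $v-\Kc\ast f$ is given on $\overline B_{1/4}$ by a smooth kernel and vanishes at $0$ by symmetry. Thus in both cases $|v(x)|\le C_dA|x|\Theta(x)$, with $C_d$ independent of $b$.

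The origin is a fixed point of the flow. Along any other characteristic, \eqref{eq:logistic} gives
\[
\frac d{dt}\log\frac\rho\Theta=\mu-\rho-v\cdot\nabla\log\Theta\le A\Theta-\rho+\frac{C_d}bA\Theta\le2A\Theta-\rho,
\]
once $b$ is large. A continuity argument in time concludes the proof.
\end{proof}

\begin{lemma}[Compactness]\label{lem:compact}
Let $\rho^j$ be global weak solutions whose data $(\rho_0^j,\mu^j)$ are supported in $B_{1/3}$ and converge in $L^1$ to $(\rho_0,\mu)$. Suppose that $\rho^j_t,\mu^j\le A\Theta$ for all $j,t$. Then a subsequence converges in $W_2$, locally uniformly in time, to a global weak solution with data $(\rho_0,\mu)$. The limit is bounded by $A\Theta$ and satisfies the energy identity \eqref{eq:energy}.
\end{lemma}

\begin{proof}
The densities are bounded in $L^1\cap L^{2d}$, so the velocities are bounded in $L^\infty\cap C^{1/2}$. Hence the curves are equi-Lipschitz in $W_2$, and their supports are uniformly bounded on bounded time intervals. The Arzel\`a--Ascoli theorem gives a limit $\rho$. At each time, the densities converge weakly in $L^{2d}$ and the velocities converge locally uniformly. The equation and the pointwise bound therefore pass to the limit. Finally, $\rho_0-\mu\in\dot H^{-1}$ and $\rho v\in L^\infty_tL^2_x$. So $\rho_t-\mu$ is a Lipschitz curve in $\dot H^{-1}$, and differentiating its squared norm gives \eqref{eq:energy}.
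\end{proof}

\section{The potential of the target}\label{sec:target}

A target $\mu=\Delta V$ exerts the field $-\nabla V$, up to a harmonic correction. Our only constraint is therefore that $V$ be subharmonic. We first prescribe $V$ near one track, and then extend it.

\subsection{The track}

Fix a reflection $\rf\in G$ and a unit vector $e_1$ whose stabilizer in $G$ is $\{\mathrm{id},\rf\}$. The vectors $\gamma e_1$, $\gamma\in\Gamma$, are distinct. From now on, we use orthonormal coordinates $x=(x_1,x_2,x'')$ in which $e_1$ is the first basis vector and $\rf$ changes the sign of $x_2$. The variable $x''\in\R^{d-2}$ is absent if $d=2$.

Remove from $\mathbb S^{d-1}$ the caps of radius $6\theta$ centered at the points $\gamma e_1$. As $\theta\to0$, the first Dirichlet eigenvalue of what remains tends to $9/4$ if $d=2$, and to $0$ if $d\ge3$. Fix $\theta=\theta(d)<\frac1{100}$ such that the caps are disjoint and this eigenvalue is below $2d-1$. Extend a nonnegative first eigenfunction by zero, mollify it with a zonal kernel, and average it over $G$. We obtain a smooth $G$-invariant function $P\ge0$, not identically zero, such that
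\begin{equation}\label{eq:P}
\Delta_{\mathbb S^{d-1}}P+(2d-1)P\ge0,\qquad P=0\text{ within distance $5\theta$ of each }\gamma e_1 .
\end{equation}

Let $L$ be a large dimensional constant, to be fixed by \eqref{eq:L1} and \eqref{eq:stray}, and let $R:=\theta L$. Near $Le_1$, we describe the point $x$ by its shifted coordinates
\[
y:=x-Le_1,\qquad z:=y_1+3 .
\]
Dilations and rotations always act on $x$. The \emph{track} $\Tc$ is the union of three arcs in the plane $y''=0$. The \emph{stem} is the segment $\{-3\le y_1\le0,\ y_2=0\}$. The \emph{upper branch} is a smooth arc, with arclength $s\in[0,s_*]$, such that:
\begin{itemize}
\item $|x|$ increases strictly along it, and it is given by $y=(0,s,0)$ for $s\le2R$;
\item for $s\ge2R$, it lies in $\{0\le y_1\le L-2,\ 2\le y_2\le3R\}$ and in $\{y_2\ge2R\}\cup\{y_1\ge R\}$;
\item it ends at the point $w_+$ with coordinates $y=(L-2,2,0)$.
\end{itemize}
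Such an arc rises, makes a quarter turn, and descends with small slope. The \emph{lower branch} is its image under $\rf$, and ends at $w_-:=\rf w_+$. We call $w_\pm$ the \emph{wells}.

The unit neighborhood of $\Tc$ lies in $\{L-4\le|x|\le3L\}$ and within angle $4\theta$ of $e_1$. The \emph{copies} $2^j\gamma\Tc$, with $j\in\mathbb Z$ and $\gamma\in\Gamma$, are pairwise disjoint. The wells of the copy $\frac12\Tc$ have coordinates $y=(-1,\pm1,0)$, so they lie on either side of the stem of $\Tc$.

\subsection{The potential near the track}

Choose smooth functions $J(y_1)$ and $a(y_1)$ as follows. Near $z=0$, let $J=z^4$ and $a=z^7$. Let $J'>0$ on $(-3,-1)$ and $J=1$ on $[-1,\infty)$. Let $a>0$ on $(-3,0)$ and $a(y_1)=\int_{y_1}^0J$ for $y_1\ge-2$. Define
\begin{equation}
u:=\frac aJ,\qquad k:=-\frac{a'}J,\qquad W_0:=-\int_0^{y_1}u-\frac12k(y_1)y_2^2,\qquad I:=a(y_1)y_2 .
\end{equation}
These functions are smooth near the stem. The function $u$ is the speed along the stem, $J$ measures the compression of the beam, and $I$ labels its streamlines. For $0<z\le2$,
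\begin{equation}\label{eq:sizes}
u\asymp z^3,\qquad J\asymp z^4,\qquad a\asymp z^7,\qquad \frac{|J'|}J+\frac{|a'|}a\le\frac Cz .
\end{equation}
For $y_1\ge-1$, we have the harmonic saddle $W_0=\frac12(y_1^2-y_2^2)$, and $I=-y_1y_2$. In general,
\begin{equation}\label{eq:lapW}
\Delta W_0=\frac{uJ'}J-\frac12k''y_2^2 .
\end{equation}

\begin{lemma}\label{lem:W}
There is a smooth, $\rf$-invariant, subharmonic function $W$ on a neighborhood of $\Tc$ which equals $W_0$ where $y_1\le1$ and $|y_2|\le R$. The wells are nondegenerate local minima of $W$, and the interior of each branch is a trajectory of $-\nabla W$ converging to its well.
\end{lemma}

\begin{proof}
The right-hand side of \eqref{eq:lapW} equals $4z^2+7y_2^2$ near $z=0$. It is nonnegative for $y_1\ge-2$, where $k=1$. On the compact interval in between, it is positive for small $|y_2|$. So $W_0$ is subharmonic near the stem.

Prolong the upper branch slightly and use tubular coordinates $(s,\xi)$ around it. Here $\xi=(\xi_1,y'')$, and $\xi_1$ is the signed distance to the arc in its plane. Set
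\[
W:=\phi(s)+\tfrac12\xi_1^2+A\beta(s)|\xi|^2 .
\]
We take $\phi=-s^2/2$ for $s\le R$, $\phi''>-1$ on $(R,2R]$, $\phi'<0$ on $(0,s_*)$, and $\phi'(s_*)=0<\phi''(s_*)$. The smooth function $\beta\ge0$ vanishes for $s\le3R/2$ and equals $1$ for $s\ge2R$. For $s\le3R/2$, we have $\Delta W=\phi''+1\ge0$ in the whole tube. On the rest of the arc, $\Delta W=\phi''+1+2(d-1)A\beta$ is positive for large $A$, and hence positive nearby. Along the arc, $\nabla W$ is tangential with component $\phi'$. Reflect to treat the lower branch.
\end{proof}

\subsection{Subharmonic extension}

Cutting off $W$ creates some negative Laplacian. The next lemma moves it to a region where it can be absorbed.

\begin{lemma}\label{lem:sweep}
Let $\Oc\subset\R^d$ be open and connected, $B\Subset\Oc$ a ball, and $S\subset\Oc$ compact. There is $H\in C_c^\infty(\Oc)$ with $\Delta H\ge\mathbf 1_S$ outside $B$.
\end{lemma}

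\begin{proof}
Call $x\in\Oc$ good if there are $H\in C_c^\infty(\Oc)$ and $f\in C_c^\infty(B)$ such that $\Delta H+f$ is nonnegative everywhere and positive at $x$. Points of $B$ are good. Let $x$ be good and $\overline B(x,r)\subset\Oc$. Take smooth functions $f_1,f_2\ge0$, radial about $x$ and of equal mass, with $f_1$ positive exactly on $B(x,r)$ and $f_2$ supported in $B(x,r)\cap\{\Delta H+f>0\}$. By Newton's theorem, $f_1-f_2=\Delta\widetilde H$ with $\widetilde H$ supported in $\overline B(x,r)$. Adding a small positive multiple of $\widetilde H$ to $H$ shows that all points of $B(x,r)$ are good. By connectedness, every point is good. A finite positive combination of the resulting functions works for $S$.
\end{proof}

Let $\Lambda_n:=n^{1+\ep}$. We now build a potential with a track at every scale $2^{-n}$. We also need truncated versions, in which the tracks with $n>N$ are replaced by a single trap.

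\begin{prop}\label{prop:V}
There are $r_*\in(0,\frac1{10})$, $r_1\in(0,\frac1{16})$, and $G$-invariant functions $V_N$, $1\le N\le\infty$, smooth on $B_{2r_1}\setminus\{0\}$, with the following properties. Let $\Nc$ be the open $r_*$-neighborhood of $\Tc$.
\begin{enumerate}[(i)]
\item The copies $2^j\gamma\Nc$ have disjoint closures.
\item $0\le\Delta V_N\le C\Theta$, $|\nabla V_N|\le C|x|\Theta$, and $\int_{B_{2r_1}}\Delta V_N\le\frac12$. Also, $V_N=V_\infty$ for $|x|\ge C2^{-N}$.
\item $V_N(2^{-n}x)=\Lambda_n4^{-n}W(x)$ for $x\in\Nc$ and all large $n\le N$.
\item For large finite $N$, one has $x\cdot\nabla V_N(x)\ge\Lambda_N|x|^2$ on $2^{-N}B_{2L/3}$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $\Oc$ be the set $\{|x|>2L/3\}$ with all copies of $\Tc$ removed. It is connected: what has been removed is a locally finite disjoint family of trees, and of arcs attached to the sphere at one end. Choose a ball $B\Subset\Oc$ such that $P(x/|x|)>0$ on $\overline B$.

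Multiply $W$ by a cutoff which equals $1$ near $\Tc$ and is supported close to $\Tc$. The Laplacian of the product is nonnegative outside a compact subset $S$ of $\Oc$. Add a large multiple of the function given by Lemma~\ref{lem:sweep}, average over $\{\mathrm{id},\rf\}$, and sum over $\Gamma$. This gives a $G$-invariant function $U\in C_c^\infty(\{|x|>2L/3\})$. It equals $W$ near $\Tc$, vanishes near the copies with $j\ne0$, and is subharmonic outside the orbit $GB$.

Repeat the argument with a radial cutoff of $|x|^2/2$ supported in $B_{3L/4}$, removing only the copies with $j\ge0$ and averaging over $G$. This gives a $G$-invariant $U_*\in C_c^\infty(\R^d)$. It equals $|x|^2/2$ on $B_{2L/3}$, vanishes near the copies with $j\ge0$, and is subharmonic outside $GB$. Choose $r_*$ so that (i) holds and these identities hold on the corresponding copies of $\Nc$.

Write $\ell:=\log(1/|x|)$ and $\Psi:=|x|^2\ell^{1+\ep}P(x/|x|)$. For small $|x|$, the function $\Psi$ is radially nondecreasing and vanishes on all copies of $\Nc$. By \eqref{eq:P},
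\[
\Delta\Psi=\ell^{1+\ep}\bigl(\Delta_{\mathbb S^{d-1}}P+(2d+O(\ell^{-1}))P\bigr)\ge\tfrac12\ell^{1+\ep}P .
\]
Define
\[
V_N(x):=A\Psi(x)+\sum_{n=1}^N\Lambda_n4^{-n}U(2^nx)+\Lambda_N4^{-N}U_*(2^Nx),
\]
omitting the last term if $N=\infty$. At a given small $x$, only boundedly many terms of the sum are nonzero, and they have $\Lambda_n\le C\ell^{1+\ep}$. Likewise, $\Lambda_N\le C\ell^{1+\ep}$ on the support of the last term. The Laplacians of these terms are negative only in directions where $P\ge c>0$. Thus (ii) holds for $A$ large and $r_1$ small, uniformly in $N$. Properties (iii) and (iv) follow from the stated properties of $U$, $U_*$, and $\Psi$.
\end{proof}

We record one consequence of Lemma~\ref{lem:W}. It follows from continuous dependence on a bounded time interval and from the nondegeneracy of the minima $w_\pm$.

\begin{lemma}[Capture]\label{lem:capture}
There are $r_0\in(0,r_*/4)$ and $\kappa_0,\tau_*>0$ such that the following holds. Suppose that a curve starts within $2r_0$ of $y=(0,\pm R,0)$ and satisfies $|\dot y+\nabla W(y)|\le\kappa_0$. Then it stays within $r_*/2$ of the part $s\ge R$ of the corresponding branch. After time $\tau_*$, it stays within $r_*/2$ of $w_\pm$.
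\end{lemma}

\section{A single switch}\label{sec:switch}

This section contains the main estimate. It shows that a transverse field of size $m$ sends all of a suitably prepared packet of mass $m$ into one well, despite the repulsion within the packet. We work in the units of the $n$th track: physical lengths are multiplied by $2^n$, time is $\tau=\Lambda_nt$, and densities are divided by $\Lambda_n$. This scaling preserves the form of the equation and turns $V_N$ into $W$ on $\Nc$.

\subsection{The packet}

Set $t_n:=n^{-\ep/2}$. The $n$th switch will operate for $t\in[t_{n+1},t_n]$, that is, for $\tau\in[T,T+D]$, where
\[
T:=\Lambda_nt_{n+1},\qquad D:=\Lambda_n(t_n-t_{n+1})\asymp n^{\ep/2},\qquad T+D=n^{1+\ep/2}\le n^{3/2}.
\]
The mass of the packet is $m=m_n:=n^{-d(d+20)}$. For $-3<y_1\le-1$, let
\[
\vartheta(y_1):=\int_{y_1}^{-1}\frac{ds}{u(s)}=\frac1{2z^2}+O(1).
\]
This is the time needed to reach $y_1=-1$ along the stem. Fix a smooth probability density $\varphi$, compactly supported in $(\frac13,\frac12)\times(-1,1)\times\{|y''|<1\}$ and even in its second variable. With $h_0:=m/\log n$, define
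\begin{equation}\label{eq:packet}
\vr_n:=\frac{m\,J(y_1)}{D\,h_0\,r_0^{d-2}}\;\varphi\Bigl(\frac{\vartheta(y_1)-T}D,\ \frac I{h_0},\ \frac{y''}{r_0}\Bigr)\qquad(-3<y_1<-1),
\end{equation}
and $\vr_n:=0$ elsewhere. The map $(y_1,y_2)\mapsto(\vartheta,I)$ has Jacobian of absolute value $a/u=J$, so $\vr_n$ has mass $m$. For large $n$, it is smooth, and on its support $z\asymp T^{-1/2}$ and $|y_2|\le mn^7$. Moreover,
\begin{equation}\label{eq:eta}
\vr_n\le\eta J,\quad\text{where }\eta:=\frac{C\log n}D,\qquad\text{and}\qquad \Lambda_n\|\vr_n\|_{L^\infty}\le\frac{C\Lambda_n}{T^2}\le\frac Cn .
\end{equation}

The beam is sensitive to outside fields in the \emph{gate}
\[
\Gc:=\Nc\cap\{y_1\le1,\ |y_2|\le\tfrac1{10}\}.
\]
There is a constant $c_0>0$, depending only on $d$, such that
\begin{equation}\label{eq:c0}
\mp\Kc_2(y-y')\ge2^{d+2}c_0\qquad\text{if }y\in\Gc\text{ and }|y'-(-1,\pm1,0)|\le\tfrac1{10}.
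\end{equation}
Our first requirement on $L$ is that
\begin{equation}\label{eq:L1}
|\Kc|\le c_0\quad\text{outside }B_{R/4}.
\end{equation}

\begin{prop}[Switching]\label{prop:switch}
Fix $C_0<\infty$, let $n$ be sufficiently large, and let $\varsigma\in\{+,-\}$. Let $\vr$ be a smooth solution on $[0,\tau_1)$, compactly supported in $\Nc$ at each time, of
\[
\partial_\tau\vr+\div\bigl(\vr(-\nabla W+E)\bigr)=0,\qquad E=\Kc\ast\vr+F,\qquad\vr|_{\tau=0}=\vr_n .
\]
Assume that $F$ is smooth and divergence free on $\Nc$, and that
\begin{equation}\label{eq:F}
|F|\le C_0m\ \text{ on }\Nc,\qquad\quad \varsigma F_2\ge2c_0m\ \text{ on }\Gc\text{ for }\tau\ge T .
\end{equation}
Then the support of $\vr$ stays within $r_*/2$ of $\Tc$. For $T+D\le\tau<\tau_1$, it lies in $\overline B(w_\varsigma,r_*/2)$.
\end{prop}

Near the saddle, the beam lies between hyperbolas. The following lemma bounds the field of such a region. We write $r:=(y_1^2+y_2^2)^{1/2}$.

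\begin{lemma}\label{lem:cross}
For $\lambda\ge m$, let $\Sigma_\lambda:=\{y':|y_1'|,|y_2'|\le R,\ |y_1'y_2'|\le\lambda\}$. Then, for $y\in\Nc$,
\[
\int_{\Sigma_\lambda}|\Kc(y-y')|\,dy'\le\frac{C\lambda\log n}r .
\]
\end{lemma}

\begin{proof}
Integrating out the last $d-2$ variables reduces the claim to $d=2$. The set $\Sigma_\lambda$ then has area at most $C\lambda\log n$, which handles the region $|y-y'|\ge r/2$. In the remaining region, $|y'|\ge r/2$, so $\Sigma_\lambda$ is covered there by two strips of width $C\lambda/r$. Each contributes at most $C(\lambda/r)\log(2+r^2/\lambda)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:switch}}

By symmetry, assume $\varsigma=+$. A \emph{particle} is a characteristic starting in the support of $\vr_n$. We call it \emph{incoming} until it reaches $y_1=-1$, \emph{turning} from then until $|y_2|=R$, and \emph{outgoing} afterward. All statements are understood for $\tau<\tau_1$, and $o(1)$ refers to $n\to\infty$.

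\step{Step 1: rough control of the particles.}
Along a particle, $\dot\vr=\vr(\Delta W-\vr)$, so $\vr\le C$. A bounded density of mass $m$ has field at most $Cm^{1/d}$. Hence
\[
|E|\le\kappa:=n^{-d-19}\quad\text{on }\Nc .
\]
Since $a'u+ak=0$, a particle which is not yet outgoing satisfies
\begin{equation}\label{eq:ode}
\dot y_1=u+\tfrac12k'y_2^2+E_1,\qquad \dot y_2=ky_2+E_2,\qquad \dot I=aE_2+a'y_2\bigl(\tfrac12k'y_2^2+E_1\bigr),
\end{equation}
and $|\dot y''|\le\kappa$. We claim that incoming particles satisfy
\begin{equation}\label{eq:rough}
z\ge n^{-1},\qquad |y_2|\le n^{-d-10}.
\end{equation}
Both inequalities are strict initially. As long as they hold, \eqref{eq:sizes} and \eqref{eq:ode} give $\dot\vartheta=-1+O(n^3\kappa)$ and $|\dot I|\le C\kappa$. Thus $z$ increases, the incoming phase lasts at most $n^{3/2}$, and $|y_2|=|I|/a\le Cn^7n^{3/2}\kappa=o(n^{-d-10})$. This proves \eqref{eq:rough}. It also shows that $\dot z=(1+o(1))u$, and that the particle starts turning at a time
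\begin{equation}\label{eq:entry}
\tau_0\in[T+D/3-1,\ T+D/2+1].
\end{equation}

By \eqref{eq:lapW}, $\frac d{d\tau}\log(\vr/J)\le Cn\kappa$ during the incoming phase. During the turning phase, $\dot y_1=-y_1+E_1$, so $-1\le y_1\le\kappa$, $J=1$, and $\Delta W=0$. Therefore
\begin{equation}\label{eq:dilute}
\vr\le2\eta J\quad\text{at incoming and turning particles.}
\end{equation}

For $\tau\le T+D$, these particles have $|I|\le Cn^{3/2}\kappa$ and $|y''|\le r_0+o(1)$. So they stay within $2r_0$ of $\Tc$, and Lemma~\ref{lem:capture} applies to any particle which becomes outgoing by time $T+D$. Such a particle cannot cross $\{|y_2|=R,\ |y_1|\le1\}$ again, because $\frac d{d\tau}|y_2|\ge R-\kappa>0$ there. By the shape of the branches,
\begin{equation}\label{eq:out}
|y_2|\ge R\quad\text{or}\quad y_1\ge R-1\qquad\text{at outgoing particles.}
\end{equation}

\step{Step 2: the field of a thin beam.}
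Set
\[
h:=m\log^2n,\qquad \omega(y_2):=(1-|y_2|/R)^{1-d},\qquad \delta:=\eta\log^3n .
\]
Note that $\delta\ge n^{-1}$ and $\delta\log n\to0$. In Steps 2--4, we work on an initial subinterval of $[0,T+D]$ on which
\begin{equation}\label{eq:boot}
|I|\le h\,\omega(y_2)\quad\text{for all incoming and turning particles.}
\end{equation}
At a given time, split $\vr=\vr^{\rm in}+\vr^{\rm mid}+\vr^{\rm far}$ into the incoming particles, the turning particles with $|y_2|\le R/2$, and the rest. Let $E^{\rm in},E^{\rm mid},E^{\rm far}$ be their fields.

By \eqref{eq:dilute}, \eqref{eq:boot}, and Lemma~\ref{lem:cross},
\begin{equation}\label{eq:mid}
|E^{\rm mid}|\le C\delta m/r\quad\text{on }\Nc,\qquad\quad |E^{\rm in}|\le Cm+C\delta m/r\quad\text{on }\Nc\cap\{y_1\ge-1\}.
\end{equation}
For the second bound, the incoming mass with $y_1'\ge-2$ lies in $\Sigma_{Ch}$, and the remainder is at distance at least $1$.

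The transverse component of $E^{\rm in}$ is smaller. At every point $y\in\Gc$ satisfying \eqref{eq:rough},
\begin{equation}\label{eq:in}
|E_2^{\rm in}|\le C\delta m\,z^{-3}.
\end{equation}
Indeed, the incoming mass with $|z'-z|\le z/2$ has density at most $C\eta z^4$ and lies in the slab $|y_2'|\le Chz^{-7}$. The integral of $|\Kc_2|$ over any hyperplane $\{y_2=\text{const}\ne0\}$ is $\frac12$, so this mass contributes at most $C\eta hz^{-3}$. For the remaining incoming mass, $|y-y'|\ge1/(2n)$ and $|y_2-y_2'|\le2n^{-d-10}$. It contributes at most $Cmn^{-10}$.

Finally,
\begin{equation}\label{eq:farown}
|E^{\rm far}|\le c_0m\quad\text{on }\Gc,\qquad\quad r|E^{\rm far}|\le Cm\,\omega(y_2)\quad\text{at turning particles.}
\end{equation}
The first bound follows from \eqref{eq:L1} and \eqref{eq:out}. For the second, the turning mass with $|y_2'|\le(R+|y_2|)/2$ lies in $\Sigma_\lambda$ with $\lambda=2^{d-1}h\,\omega(y_2)$, and Lemma~\ref{lem:cross} applies. By \eqref{eq:out}, the rest of $\vr^{\rm far}$ is at distance at least $(R-|y_2|)/2$ from $y$.

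We combine \eqref{eq:F} and \eqref{eq:mid}--\eqref{eq:farown}. At incoming particles, where $r\ge1$,
\begin{equation}\label{eq:E1}
|E_2|\le Cm+C\delta mz^{-3},\qquad\text{and}\qquad E_2\ge c_0m-C\delta mz^{-3}\ \text{ if }\tau\ge T .
\end{equation}
At turning particles, for which $\tau\ge T$ by \eqref{eq:entry},
\begin{gather}
r|E|\le Cm\,\omega(y_2),\label{eq:E2}\\
E_2\ge-C\delta m/r\quad\text{and}\quad|E_1|\le Cm+C\delta m/r\qquad\text{if }|y_2|\le2\kappa .\label{eq:E3}
\end{gather}

\step{Step 3: deflection of the incoming beam.}
We integrate the equation for $I$ in \eqref{eq:ode}. Initially, $|I|\le h_0=o(m)$. Since $|a'y_2|\le Cn|I|\le Cnh$, the last term contributes $O(n^{5/2}h\kappa)=o(m)$ in total. Next, $a\,d\tau=(1+o(1))J\,dz$ and $\int_0^2Jz^{-3}\,dz<\infty$. So the terms containing $\delta$ in \eqref{eq:E1} contribute $O(\delta m)=o(m)$. At time $T$, we have $\vartheta\ge D/3-1$, hence $z=o(1)$. Thus the whole interval $[0,T]$ contributes $o(m)$. It follows that
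\begin{equation}\label{eq:deflect}
|I|\le Cm\ \text{ for }\tau\le\tau_0,\qquad I(\tau_0)\ge c_1m,\qquad\text{where }c_1:=\frac{c_0}2\int_{-3}^{-1}J .
\end{equation}
Every particle therefore enters the saddle region above the stem.

\step{Step 4: passage through the saddle.}
During the turning phase, $I=-y_1y_2$ and
\[
\dot y_2=y_2+E_2,\qquad \dot I=-y_1E_2-y_2E_1 .
\]
At time $\tau_0$, we have $y_2=I\in[c_1m,Cm]$. Consider the maximal interval starting at $\tau_0$ on which $y_2\le2\kappa$ and $I\ge c_1m/2$. On it, $y_1<0<y_2$ and $ry_2\ge I\ge c_1m/2$. So \eqref{eq:E3} gives
\[
\dot y_2\ge y_2-\frac{C\delta m}r\ge\frac{y_2}2,\qquad\qquad \dot I\ge-C(\delta+\kappa)m .
\]
By the first inequality, the interval has length at most $C\log n$. By the second, $I$ loses only $o(m)$ on it, and cannot drop to $c_1m/2$. Once $y_2\ge2\kappa$, the bound $|E|\le\kappa$ gives $\dot y_2\ge y_2/2$ again. Thus $y_2$ increases throughout the turning phase, which lasts at most $C\log n$ and ends at $y_2=+R$.

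Since $\omega(y_2)$ also increases, \eqref{eq:E2} and \eqref{eq:deflect} yield
\[
|I|\le Cm\,\omega(y_2)\log n\le\tfrac12h\,\omega(y_2).
\]

\step{Step 5: conclusion.}
Assign the value $0$ to $|I|/\omega(y_2)$ at outgoing particles. The supremum of this quantity over all particles is then continuous in time, and is initially at most $h_0$. By Steps 3 and 4, it is at most $h/2$ as long as it is at most $h$. So \eqref{eq:boot} holds up to time $T+D$. By \eqref{eq:entry}, every particle leaves along the upper branch before time $T+D/2+C\log n$, which is less than $T+D-\tau_*$. Lemma~\ref{lem:capture} completes the proof. \qed

\section{The cascade}\label{sec:cascade}

We now load every track with a packet. For a truncated target, a tiny asymmetry near the smallest track determines the state of all the larger ones. Its effect survives when the truncation is removed.

\subsection{The data}

Let $\chi$ be a smooth radial cutoff with $\mathbf 1_{B_1}\le\chi\le\mathbf 1_{B_2}$. Let $\psi$ be a smooth radial probability density supported in $\{\frac14<|x|<\frac13\}$. In each formula below, $\bar c\in(0,1]$ is the constant which makes the total mass equal to one. Regarding $\vr_n$ as a function of $x$, set
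\[
p_n(x):=\Lambda_n\vr_n(2^nx),\qquad Q_n:=\int p_n=\Lambda_n2^{-nd}m_n .
\]
For $j\ge0$ (and $j<n$ in the last inequality),
\begin{equation}\label{eq:Q}
\frac{Q_{n+j}}{Q_n}\le2^{-jd},\qquad \frac{Q_{n+1}}{Q_n}\to2^{-d},\qquad \frac{Q_{n-j}}{Q_n}\le2^{jd}(1+j)^{d(d+20)} .
\end{equation}
With a large integer $n_0$, the data of Theorem~\ref{thm:main} are
\begin{equation}\label{eq:data}
\mu:=\chi(x/r_1)\Delta V_\infty+\bar c\psi,\qquad\quad \rho_0:=\sum_{n\ge n_0}\sum_{\gamma\in\Gamma}p_n\circ\gamma+\bar c\psi .
\end{equation}
Both are $G$-invariant and smooth away from $0$. Proposition~\ref{prop:V} gives $0\le\mu\le C\Theta$. The packets have disjoint supports and $\|p_n\|_{L^\infty}\le C/n$ by \eqref{eq:eta}, so $\rho_0$ is continuous.

Let $\rho_0^K$ be the smooth probability density defined as $\rho_0$, but with the sum restricted to $n\le K$. Let the \emph{seed} $q_N^+\ge0$ be a rescaling of a fixed smooth bump, with mass $Q_{N+1}$ and support in $2^{-N-1}B(w_+,r_*/2)$. Let $q_N^-:=q_N^+\circ\rf$. For $\alpha\in[-1,1]$, define the smooth target
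\begin{equation}\label{eq:muN}
\mu^{N,\alpha}:=\chi(x/r_1)\bigl(1-\chi(4^Nx)\bigr)\Delta V_N+\sum_{\gamma\in\Gamma}\Bigl(\frac{1+\alpha}2q_N^++\frac{1-\alpha}2q_N^-\Bigr)\circ\gamma+\bar c\psi .
\end{equation}
All these data are $\Gamma$-invariant and bounded by $C\Theta$. By Proposition~\ref{prop:V}(ii), $\mu^{N,\alpha}\to\mu$ in every $L^p$, $p<\infty$, uniformly in $\alpha$. By Proposition~\ref{prop:apriori}, the smooth solutions with data $(\rho_0^K,\mu^{N,\alpha})$ satisfy
\begin{equation}\label{eq:uniform}
\rho_t\le C\Theta,\qquad |v_t|\le C\qquad(t\ge0).
\end{equation}

\subsection{Propagation of the seed}

\begin{prop}\label{prop:cascade}
Let $n_0$ be sufficiently large and $t_*:=t_{n_0}$. Let $n_0\le N\le K$ and $\alpha=\pm1$, and let $\rho$ be the solution with data $(\rho_0^K,\mu^{N,\alpha})$. For $n_0\le n\le N$ and $0\le t\le t_*$, the set $2^{-n}\Nc$ carries mass exactly $Q_n$. If also $t\ge t_n$, all of this mass lies in
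\[
2^{-n}\overline B(w_{\varsigma_n},r_*/2),\qquad\text{where }\varsigma_n:=(-1)^{N-n}\alpha .
\]
\end{prop}

\begin{proof}
We follow each packet along the flow. By \eqref{eq:uniform}, the mass coming from $\bar c\psi$ stays outside $B_{1/8}$ up to time $2t_*$, if $n_0$ is large. Let $[0,t')\subset[0,2t_*)$ be the maximal interval on which
\begin{itemize}
\item for $n_0\le n\le N$, the packet issued from $p_n$ is supported in $2^{-n}\Nc$;
\item the packets with $n>N$ are supported in the \emph{trap} $2^{-N}B_{2L/3}$.
\end{itemize}
By symmetry, the first condition also localizes the rotated packets. We work on this interval.

\step{Step 1: decomposition of the velocity.}
Let $f_t$ be the sum of all the packets, minus the seed term in \eqref{eq:muN}, plus the \emph{core} $\chi(4^Nx)\Delta V_N$. Then $\div v=f_t-\Delta V_N$ in $B_{r_1}$, so
\[
v=-\nabla V_N+\Kc\ast f_t+\nabla H_t\quad\text{in }B_{r_1},
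\]
where $H_t$ is harmonic and $\Gamma$-invariant. The other three terms are uniformly bounded, so \eqref{eq:flat} gives $|\nabla H_t(x)|\le C|x|^2$ on $B_{r_1/2}$. The core lies in the trap and has mass at most $CN^24^{-Nd}\le Q_N$. The trap therefore carries a total charge of at most $C_dQ_N$.

\step{Step 2: the field acting on one track.}
Fix $n\in[n_0,N]$ and pass to the units of Section~\ref{sec:switch}. A charge $Q_k$ becomes $m_nQ_k/Q_n$. By Proposition~\ref{prop:V}(iii), the $n$th packet solves the equation of Proposition~\ref{prop:switch}. The field $F$ is generated by $H_t$ and by the other parts of $f_t$, none of which meets $\Nc$. We estimate its three contributions.

The rescaled $\nabla H_t$ is $O(2^{-n})=o(m_n)$ on $B_{3L}$.

The packets of index $n-j$, $j\ge3$, form a $\Gamma$-invariant charge in $\{|x|\ge2^j(L-4)\}\subset\{|x|\ge6L\}$. By \eqref{eq:far} and \eqref{eq:Q}, their total field on $B_{3L}$ is at most
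\[
C_d\sum_{j\ge3}L^2\,\frac{m_n2^{jd}(1+j)^{d(d+20)}}{(2^jL)^{d+1}}\le C_dL^{1-d}m_n .
\]

The remaining charges have total absolute mass at most $C_dm_n$. They lie in the trap or in other copies of $\Nc$, and so at distance at least $c$ from $\Nc$. This proves $|F|\le C_0m_n$ on $\Nc$, with $C_0$ independent of the indices.

Exactly one of these remaining charges can be close to the gate. It is the packet issued from $p_{n+1}$ if $n<N$, and the negative charge $-q_N^{\alpha}$ if $n=N$. Let $F^{\rm sig}$ be its field. All the others lie in $B_{3L/4}$, or outside $B_{2L-8}$, or within angle $4\theta$ of some $\gamma e_1\ne e_1$. Their distance from $\Gc$ is thus at least $\theta L$. Hence
\begin{equation}\label{eq:stray}
|F-F^{\rm sig}|\le\bigl(C_dL^{1-d}+o(1)\bigr)m_n\le c_0m_n\quad\text{on }\Gc .
\end{equation}
The last inequality is our second requirement on $L$. It involves only dimensional constants, so $L$ can be fixed before $W$ is constructed.

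\step{Step 3: induction on the scale.}
For $n=N$, \eqref{eq:c0} and \eqref{eq:Q} give $\alpha F_2^{\rm sig}\ge3c_0m_N$ on $\Gc$ at all times, since the seed attracts. By \eqref{eq:stray}, Proposition~\ref{prop:switch} applies with $\varsigma=\varsigma_N$.

Suppose that it applies to the packet $n+1$ with sign $\varsigma_{n+1}$. For $t\ge t_{n+1}$, that packet then lies within $\frac1{10}$ of $y=(-1,\varsigma_{n+1},0)$ in the units of the $n$th track. It repels, so $-\varsigma_{n+1}F^{\rm sig}_2\ge3c_0m_n$ on $\Gc$ for $\tau\ge T$. Proposition~\ref{prop:switch} therefore applies to the packet $n$ with sign $\varsigma_n=-\varsigma_{n+1}$. By downward induction, each packet with $n\le N$ stays within $r_*/2$ of its track in its own units, and lies in the asserted well for $t_n\le t<t'$.

\step{Step 4: the trap.}
Use the units of the $N$th track. The packets with $n>N$ start in $B_{L/2}$. Consider the annulus $L/2\le|x|\le2L/3$. There, the field of $V_N$ has radial component at most $-L/2$, by Proposition~\ref{prop:V}(iv). The trapped charge has mass $O(m_N)$, and its density on $\{|x|\ge1\}$ is bounded by \eqref{eq:uniform}. Its field on the annulus is thus $O(m_N^{1/d})$. All other contributions are $O(m_N)$, as in Step 2. So the velocity points inward on the annulus, and these packets stay in $\overline B_{L/2}$.

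By Steps 3 and 4, each of the finitely many packets remains in a fixed compact subset of its allowed region. Hence $t'=2t_*$, and the proposition follows.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:selection}}

Fix $n_0$ as in Proposition~\ref{prop:cascade} and take the data \eqref{eq:data}. Let $\rho^{N,\alpha}$ be the unique bounded solution with source $\rho_0$ and target $\mu^{N,\alpha}$.

For fixed $N$, \eqref{eq:logistic} bounds the solutions with data $(\rho_0^K,\mu^{N,\alpha})$ in $L^\infty$, uniformly in $K$ and $\alpha$. By Lemma~\ref{lem:compact} and uniqueness of bounded solutions, they converge to $\rho^{N,\alpha}$ as $K\to\infty$. In particular, $\rho^{N,\alpha}_t\le C\Theta$. The same argument shows that $\alpha\mapsto\rho_t^{N,\alpha}$ is narrowly continuous.

For $n\ge n_0$, choose $\zeta_n\in C_c(2^{-n}\Nc)$ equal to $\pm1/Q_n$ on $2^{-n}\overline B(w_\pm,r_*/2)$. Restrict to $N$ with $N-n_0$ even. Letting $K\to\infty$ in Proposition~\ref{prop:cascade} gives
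\begin{equation}\label{eq:bits}
\int\zeta_n\,d\rho_t^{N,\pm1}=\pm(-1)^{n-n_0}\qquad(n_0\le n\le N,\ \ t_n\le t\le t_*).
\end{equation}
Let $\sigma\in[-1,1]$. By \eqref{eq:bits} and the intermediate value theorem, there is $\alpha_N\in[-1,1]$ with $\int\zeta_{n_0}\,d\rho_{t_*}^{N,\alpha_N}=\sigma$. If $\sigma=\pm1$, we take $\alpha_N=\sigma$. By Lemma~\ref{lem:compact}, a subsequence of $\rho^{N,\alpha_N}$ converges to a global weak solution $\rho^\sigma$ with data $(\rho_0,\mu)$. It satisfies \eqref{eq:main-bound} and \eqref{eq:energy}, and it is approximated as Theorem~\ref{thm:selection} requires. Since
\[
\int\zeta_{n_0}\,d\rho^\sigma_{t_*}=\sigma,
\]
these solutions are pairwise distinct. Finally, given $t\in(0,t_*]$, choose $n\ge n_0$ with $t_n\le t$. Passing to the limit in \eqref{eq:bits} shows that $\rho_t^1\ne\rho_t^{-1}$. \qed

\section{Open problems}\label{sec:open}

We close with the cases which the construction does not reach.

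\medskip\noindent\textbf{The exact threshold.}\quad
Yudovich's refined uniqueness condition for the Euler equation \cite{Yud95} allows singularities of size $\log\log(1/|x|)$. Our cascade needs $\sum_n\Lambda_n^{-1}<\infty$, and so it cannot reach $\log(1/|x|)$. Where between these two rates does uniqueness for \eqref{eq:PDE} fail?

\medskip\noindent\textbf{Positive sources and the planar torus.}\quad
The source \eqref{eq:data} has vacuum around each track. We do not know whether nonuniqueness can occur from a smooth positive source. We also do not cover $\T^2$. The symmetry of the square gives four chains of tracks instead of three, and then no function $P$ as in \eqref{eq:P} exists.

\medskip\noindent\textbf{Singular sources and empirical targets.}\quad
Our switches are powered by the unbounded target. The construction does not decide uniqueness for a bounded target and an arbitrary measure as source, which is also asked in \cite{CR26}. Nor does it exclude well-posedness for targets with finitely many atoms, which have no structure at small scales.

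\medskip\noindent\textbf{Random selection.}\quad
The data \eqref{eq:data} are invariant under $\rf$, while $\rho^{\pm1}$ are not. This suggests that the particle approximation with independent initial positions may have a random limit. It would be interesting to prove this and to identify the limiting law.

\end{document}
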